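# The Exact Price of Subquadratic Memory for One-Pass Model Reuse between Rotated Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature evolvable learning, a model must be moved from old features to new ones during a short period in which both are observed. The one-pass method of Xing et al. (2025) stores no instances, but it keeps a matrix whose size is quadratic in the number of features. We determine what is lost without such memory. Our setting has Gaussian old features in dimension $d$, with known covariance of condition number at most $e^{\sqrt d}$. The new features are an unknown orthogonal transformation of the old ones, so their Kernel Ortho-Mapping discrepancy is zero. Quadratic memory then recovers a linear model from $d$ pairs.

We prove that, with $o(d^2)$ bits and $\alpha d$ pairs for fixed $\alpha$, the optimal expected relative squared error in the inverse-covariance norm tends to exactly $e^{-\alpha}$, for every such covariance. We also give one covariance for which any classifier learned with $d^{2-\Omega(1)}$ bits stays at chance level until $\Omega(d\ln d)$ pairs have been seen, and this order is tight. Earlier memory–sample bounds for regression give the learner one scalar response per instance. Ours hold although it sees the entire old instance.

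## 1. Introduction

When the sensors behind a data stream are replaced, a model trained on the old sensors can no longer be evaluated. Feature evolvable learning (Hou et al., 2017) addresses this through an evolving stage in which each instance is recorded in both feature spaces. This stage is short, so it matters how much can be extracted from each pair.

Xing et al. (2025) measure the relationship between the two spaces by the Kernel Ortho-Mapping (KOM) discrepancy, the distance between the feature maps after the best orthogonal alignment. Their method, OPFES, accumulates the cross-moment matrix of the feature maps, extracts the alignment, and applies it to the old model. It reads each instance once. However, its matrix has $d^2$ entries. Their experiments use $1000$ random features and at most $1000$ pairs, so the matrix is at least comparable in size to the mapped sample it replaces.

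Can equally accurate reuse be achieved with much less memory? Known lower bounds for linear regression do not settle this. They cover a learner that reduces each old instance to the old model's prediction. A pair carries $d$ responses, and orthogonality ties all of them to the target.

We answer the question for linear models on rotated Gaussian features with known old covariance. Let $T$ be the number of pairs and $m\ge d$ the memory in bits. All our lower bounds assume $T\le c\,d\ln(d^2/m)$ for an absolute constant $c>0$.

- For every old model and every covariance of condition number at most $e^{\sqrt d}$, we bound the expected relative squared error, in the inverse-covariance norm, from below. For $m=o(d^2)$ and $T/d\to\alpha$, the bound tends to $e^{-\alpha}$.
- For isotropic features, the bound holds with probability tending to one. With $d$ pairs and $o(d^2)$ bits, the best linear classifier disagrees with the old one on about $20.7\%$ of instances. The reuse step of OPFES, applied to linear features, is exact in this case.
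- With one old feature of variance $1/d$, every classifier learned with $o(d^2)$ bits, linear or not, has expected disagreement at least $1/2-o(1)$.
- A method that updates only two vectors matches the first two bounds, and matches the sample size in the third up to a constant when $m\le d^{2-\Omega(1)}$. For isotropic features, any fixed positive multiple of $d^2$ bits is enough to beat $e^{-\alpha}$.

Section 2 fixes the model. Section 3 states the lower bounds and relates them to earlier work. Section 4 gives the algorithms, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

**The evolving stage.** The learner knows an old model $w\in\mathbb R^d\setminus\{0\}$ and a positive definite matrix $\Sigma$ with condition number $\kappa$. An unknown matrix $U$ is drawn uniformly from the orthogonal group $\mathcal U_d$. The learner receives
$$x_i^{[1]}=\Sigma^{1/2}z_i,\qquad x_i^{[2]}=Ux_i^{[1]},\qquad i=1,\dots,T,$$
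where the $z_i\sim\mathcal N(0,I_d)$ are independent. The linear Gram matrices of the two spaces coincide, so the KOM discrepancy is zero on every sample. The model $Uw$ reproduces all predictions of $w$.

**One-pass learners.** An $m$-bit learner has at most $2^m$ states. After each pair, it changes state by an arbitrary measurable rule, which may depend on time. Its output is a function of the final state. It has free access to $w$, $\Sigma$ and independent randomness, and its computation is unrestricted.

**Error measures.** For an output $b\in\mathbb R^d$, the loss is
$$\mathcal L(b)=\frac{\|\Sigma^{-1/2}(U^\top b-w)\|^2}{\|\Sigma^{-1/2}w\|^2}.$$
For $\Sigma=I_d$, this is the relative mean squared gap between old and new predictions. For a classifier $h:\mathbb R^d\to\{\pm1\}$, the disagreement on a fresh pair is
$$\operatorname{dis}(h)=\Pr\big[h(x^{[2]})\ne\operatorname{sign}\langle w,x^{[1]}\rangle\big].$$

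**Notation.** By scaling and a choice of old coordinates, we take $\|\Sigma\|_{\rm op}=1$ and $\Sigma^{-1/2}w=e_1$. We write $P_F$ for the projection onto a subspace $F$. The uniform probability measures on the unit spheres of $\mathbb R^d$ and $F$ are $\sigma$ and $\sigma_F$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3. On the Memory Needed for Model Reuse

### 3.1. Lower Bounds at Zero KOM Discrepancy

There are absolute constants $c,C>0$ for which the three theorems below hold. Assume
$$d\le m<d^2,\qquad \Lambda=\ln(d^2/m),\qquad 0<\alpha=T/d\le c\Lambda,\tag{1}$$
and put
$$\Delta=C(m/d^2)^c,\qquad \lambda_*=(1-\Delta)\exp\left(-\alpha-C\alpha^2/\Lambda\right).$$
A learner with fewer than $d$ bits is covered by taking $m=d$. If $m=o(d^2)$ and $\alpha$ is bounded, then $\lambda_*=e^{-\alpha}-o(1)$.

**Theorem 3.1.** *Under (1), for every $w$ and every $\Sigma$ with $\kappa\le e^{\sqrt d}$, the output of every $m$-bit learner satisfies $\mathbb E\,\mathcal L(b)\ge\lambda_*$.*

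The proof is in Appendix C.1. Together with Proposition 4.1, this identifies $e^{-\alpha}$ as the optimal limiting loss with subquadratic memory. For isotropic features, the bound also describes the typical outcome.

**Theorem 3.2.** *Under (1) and for $\Sigma=I_d$, every $m$-bit learner with nonzero output satisfies*
$$\Pr\big[\sin^2\angle(b,Uw)\le\lambda_*\big]\le\Delta.$$

Appendix C.2 gives the proof. A linear classifier has disagreement $\angle(b,Uw)/\pi$. For $m=o(d^2)$ and bounded $\alpha$, its disagreement is therefore at least $\arcsin(e^{-\alpha/2})/\pi-o(1)$ with probability $1-o(1)$. This value is about $0.207$ at $\alpha=1$.

Changing the variance of one feature makes the gap as large as possible.

**Theorem 3.3.** *Let $\Sigma=\operatorname{diag}(1/d,1,\dots,1)$ and $w=e_1/\sqrt d$. Under (1), every $m$-bit learner that outputs a measurable classifier $h$ satisfies $\mathbb E\operatorname{dis}(h)\ge\frac12-\Delta$.*

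Appendix C.3 gives the proof.

The theorems extend to any data computed from the pairs. For example, both members of a pair may be divided by their common norm, which makes the linear kernels bounded. Some pairs may also be replaced by new instances labeled by the old classifier. Thus the bounds cover subsequent training on such labels, with $T$ counting all instances.

### 3.2. A Reflection That the Learner Cannot See

Suppose that all $z_i$ were orthogonal to a hidden unit vector $v$. Let $R_v$ be the reflection with normal $\Sigma^{-1/2}v$. Then $U$ and $UR_v$ would produce identical pairs. This gives exact identities for the learner's output, however it uses the $d$ responses.

For $T\ge d$, no such $v$ exists for the real sample. We show that a learner with subquadratic memory nevertheless behaves almost as it would if $v$ existed. To do so, we follow the likelihood of its states as a function of $v$, expanded in spherical harmonics.

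We split the stream into blocks of $t$ pairs. The main estimate, Lemma A.4, shows that a short summary of a block transfers little weight from low harmonic degrees to higher ones. The lowest degree then obeys an approximately closed recursion. In the case that determines the loss, its squared norm grows by a factor of at most about $(1-t/d)^{-1}$ per block. An inequality of Cramér–Rao type turns this into a loss of at least about $(1-t/d)^{T/t}\approx e^{-\alpha}$.

**Relation to previous memory lower bounds**

Raz (2016) proved a quadratic memory threshold for learning parities. For Gaussian linear regression, Sharan et al. (2019) showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples for sufficiently small error $\epsilon$.

The closest results are those of OpenAI (2026a;b). They show that noiseless isotropic regression with $O(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ samples for $\epsilon\le1/10$. For $o(d^2)$ bits, they give the explicit bound $2^{-16}d\log_2(1/\epsilon)$. These results allow smaller errors and more memory than ours, but concern a scalar response.

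The direct reduction from that problem to ours fails. For $\Sigma=I_d$, one would simulate the extra responses by making the columns $Ue_2,\dots,Ue_d$ public. Those columns determine the target $Ue_1$ up to sign. The reflection argument avoids any such simulation.

Dagan et al. (2019) proved that finding an approximate null vector of $d-1$ Gaussian vectors needs quadratic memory. Our argument also involves a null vector, but needs control of its likelihood after more than $d$ observations. Memory bounds for detecting other planted structures appear in Garg et al. (2020; 2026).

We borrow the truncation of large likelihoods from Raz (2017) and Sharan et al. (2019). The symmetry identities are an instance of exchangeable pairs (Stein, 1986).

## 4. The Paired Projection Approach

The matching algorithm runs the Kaczmarz iteration (Kaczmarz, 1937; Strohmer & Vershynin, 2009) on the whitened old features and applies the same coefficients to the new features.

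---
**Algorithm 1** Paired projection

**Input:** old model $w$, old covariance $\Sigma$, stream of pairs

1. Set $r=\Sigma^{-1/2}w$ and $b=0$.
2. For each pair, compute $z=\Sigma^{-1/2}x^{[1]}$ and $a=\langle r,z\rangle/\|z\|^2$. Update $r\leftarrow r-az$ and $b\leftarrow b+ax^{[2]}$.
3. Return $b$.
---

**Proposition 4.1.** *For $d\ge3$, Algorithm 1 can be run with $O(d\ln(dT\kappa))$ bits so that $(\mathbb E\,\mathcal L(b))^{1/2}\le e^{-T/(2d)}+d^{-9}$. In the setting of Theorem 3.3, its expected disagreement after $\lceil3d\ln d\rceil$ pairs is at most $2/\sqrt d$.*

The rate does not depend on $\kappa$, even though the covariance of the new features is unknown. As in Section 2, the known matrix $\Sigma$ is not charged to memory. In Theorems 3.2 and 3.3 it is diagonal.

For $\Sigma=I_d$, we have $\sin^2\angle(b,Uw)\le\mathcal L(b)$. Hence Proposition 4.1 and Theorem 3.2 show that both quantities converge in probability to $e^{-\alpha}$ for fixed $\alpha>0$. The disagreement of Algorithm 1 therefore converges to $\arcsin(e^{-\alpha/2})/\pi$.

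The restriction to subquadratic memory is necessary.

**Proposition 4.2.** *The following hold as $d\to\infty$.*

*(i) For $T=d$, orthogonal alignment from the cross-moment matrix recovers $Uw$ almost surely in exact arithmetic. With $O(d^2\ln(d\kappa))$ bits, it attains $\mathcal L(b)\le d^{-4}$ with probability $1-o(1)$.*

*(ii) Let $\Sigma=I_d$ and $T=\lfloor\alpha d\rfloor$, and fix $\alpha,\mu>0$. Some learner with at most $\mu d^2$ bits has $\limsup\mathbb E\,\mathcal L(b)<e^{-\alpha}$.*

Part (i) is the classical Procrustes solution (Schönemann, 1966), which is the reuse step of OPFES on linear features. Both propositions are proved in Appendix D.

## 5. Conclusion

For linear models on rotated Gaussian features, quadratic memory is needed to reuse a model accurately from a short evolving stage, even at zero KOM discrepancy. With $o(d^2)$ bits and $\alpha d$ pairs, two vectors already achieve the best limiting loss, $e^{-\alpha}$. Our proof stops at $T$ of order $d\ln(d^2/m)$. The exact behavior for longer streams, for positive discrepancy, and for random Fourier features remains open.

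## A. Analysis of One Block

Throughout the appendices on lower bounds, $d$ is sufficiently large. Let $1\le t\le d/8$ and $n=d-t$. Let $X$ be a standard Gaussian $d\times t$ matrix, with column span $E$, and put $F=E^\perp$.

Let $W$ be a function of $X$ with at most $2^m$ values. Since $\mathbb E\sigma_F=\sigma$, the measure $\mathbb E[\sigma_F\mid W]$ has a bounded even density $\nu$ with respect to $\sigma$. Thus
$$\int g\nu\,d\sigma=\mathbb E\Big[\int g\,d\sigma_F\,\Big|\,W\Big].\tag{2}$$

### A.1. Standard facts

Let $\Pi_k$ project $L^2(\sigma)$ onto the spherical harmonics of degree $k$. Their dimension $M_k$ increases with $k$, with $M_0=1$, $M_1=d$, and
$$(d/2)^k/k!\le M_k\le(2d)^k/k!\qquad(k\le d).\tag{3}$$
We measure the weight in degree $k$ by
$$A_k(g)=\|\Pi_kg\|_2^2/\sqrt{M_k}.$$

Hypercontractivity (Beckner, 1992) states that $\|h\|_p\le(p-1)^{k/2}\|h\|_2$ for a spherical harmonic $h$ of degree $k$ and $p\ge2$. By duality,
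$$\|\Pi_kg\|_2^2\le2^k\|g\|_{3/2}^2.\tag{4}$$

For polynomials, we use the Fischer inner product $\langle p,q\rangle_\star=(p(\partial)q)(0)$. If $p$ is homogeneous of degree $k$, then $\|p\|_\star^2$ is $k!$ times the squared Frobenius norm of its symmetric coefficient tensor. Multiplication symmetrizes tensors. As a linear map on the tensor product of degrees $a$ and $k-a$, it therefore has squared norm at most $\binom ka\le2^k$.

The map $p\mapsto e^{-\nabla^2/2}p$ sends monomials to Hermite polynomials. It is an isometry from the Fischer norm to $L^2(\gamma)$, where $\gamma=\mathcal N(0,I_d)$. In particular, a homogeneous harmonic polynomial of degree $k$ satisfies
$$\|h\|_\star^2=[d]_k\|h\|_{L^2(\sigma)}^2,\qquad[d]_k=d(d+2)\cdots(d+2k-2).$$

For a symmetric matrix $B$, put $q_B(v)=v^\top Bv/2$, and define $c_l(B,B')=\langle q_B^l/l!,\,q_{B'}^l/l!\rangle_\star$. For small $|\omega|$,
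$$\sum_{l\ge0}c_l(B,B')\,\omega^l=\det(I-\omega BB')^{-1/2}.\tag{5}$$
Indeed, for $B\succeq0$ both sides equal $\mathbb E\exp(\omega q_{B'}(g))$ with $g\sim\mathcal N(0,B)$. The coefficients are polynomials in $B$, so the identity extends to all symmetric $B$.

### A.2. The size of the likelihood

Let $F'$ be a conditionally independent copy of $F$ given $W$. Primes denote objects built from $F'$. We write $\mathbb E_0$ for expectation when $F$ and $F'$ are instead independent and uniform.

**Lemma A.1.** *If $G(F,F')\ge0$ is invariant under simultaneous rotations, then $\mathbb EG\le2^m\,\mathbb E_0G$.*

*Proof.* Given a value of $W$ of probability $p>0$, the law of $F'$ is at most $1/p$ times the uniform law. By invariance, the uniform average of $G(F,\cdot)$ equals $\mathbb E_0G$ for every $F$. So each value contributes at most $p\cdot p^{-1}\mathbb E_0G$. ∎

**Lemma A.2.** *If $4\le m\le d^2/16$, then $\mathbb E\|\nu\|_2^4\le e^{3\sqrt m}$.*

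*Proof.* Let $\gamma_F=\mathcal N(0,P_F)$. The density of $\mathbb E[\gamma_F\mid W]$ with respect to $\gamma$ is $\varrho(\|x\|)\,\nu(x/\|x\|)$, where $\varrho$ is the density ratio of the chi distributions with $n$ and $d$ degrees of freedom. It is square integrable because $2t<d$.

For any polynomial $p$, we have $\int e^{-\nabla^2/2}p\,d\gamma_F=\langle e^{-q_{P_E}},p\rangle_\star$. Parseval's identity and (5) give
$$\|\varrho\|_2^2\|\nu\|_2^2=\sum_l\mathbb E[c_l(P_E,P_{E'})\mid W]=\mathbb E[J\mid W],\qquad J=\det(I-P_EP_{E'})^{-1/2}.$$
All terms are nonnegative, since $P_EP_{E'}$ has eigenvalues in $[0,1]$. Taking $W$ constant shows that $\|\varrho\|_2^2=\mathbb E_0J$.

Under $\mathbb E_0$, we can write $J^{-2}=\det(X'^\top P_FX')/\det(X'^\top X')$ for an independent Gaussian matrix $X'$. This Wilks statistic is distributed as a product of independent $\mathrm{Beta}((n-i+1)/2,\,t/2)$ variables, $i=1,\dots,t$ (Anderson, 2003, Chapter 8).

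Put $\vartheta(p)=\ln\mathbb E_0J^p$. The trigamma function $\psi_1$ is positive and satisfies $\psi_1(x)\le2/x$ for $x\ge1$. Hence, for $0\le p\le d/4$,
$$\vartheta''(p)\le\frac14\sum_{i=1}^t\psi_1\Big(\frac{n-i+1-p}2\Big)\le\frac{2t}d\le1.$$
Convexity gives $\vartheta'(0)\le\vartheta(1)$, so $\mathbb E_0(J/\mathbb E_0J)^p\le e^{p^2/2}$. By Jensen's inequality and Lemma A.1, $\mathbb E\|\nu\|_2^{2p}\le2^me^{p^2/2}$ for $1\le p\le d/4$. Take $p=\sqrt m\ge2$ and raise both sides to the power $2/p$. ∎

### A.3. Transfer between harmonic degrees

Fix a bounded function $g$ on the sphere. Let $\varphi_a$ be the harmonic component of degree $a$ of its restriction to the sphere of $F$. We write $\|\varphi_a\|$ for its norm in $L^2(\sigma_F)$.

**Lemma A.3.** *For every $a\ge0$,*
$$\frac{\mathbb E\|\varphi_a\|^2}{\sqrt{M_a}}\le2^{a+1}\sum_{i\ge a}A_i(g).$$

*Proof.* Draw $F$, and then draw $v,v'$ independently from $\sigma_F$. Their joint law is rotation invariant. The inner product $y=\langle v,v'\rangle$ has density $k_n(1-y^2)^{(n-3)/2}$, where $k_n$ increases with $n$ and $k_n\sim\sqrt{n/(2\pi)}$. So the density of $(v,v')$ with respect to $\sigma\otimes\sigma$ is
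$$\rho(y)=(k_n/k_d)(1-y^2)^{-t/2}.$$
Writing $\mathbb E_n$ for expectation over this $y$, we have $\mathbb E_n\rho^2\le k_n/k_{n-2t}\le2$.

Let $Y_a(y)$ be the reproducing kernel of degree $a$ in dimension $n$. Then $\mathbb E\|\varphi_a\|^2$ is the quadratic form of $g$ with kernel $\rho Y_a$. By the Funk–Hecke formula, it equals $\sum_i\mu_i\|\Pi_ig\|_2^2$ for certain eigenvalues $\mu_i$. Restriction does not increase polynomial degree, so $\mu_i=0$ for $i<a$.

Since $\mathbb E_nY_a^2\le M_a$, hypercontractivity bounds the squared Hilbert–Schmidt norm of the kernel:
$$\sum_i\mu_i^2M_i=\mathbb E_n[\rho Y_a^2]\le(\mathbb E_n\rho^2)^{1/2}(\mathbb E_nY_a^4)^{1/2}\le\sqrt2\cdot3^aM_a.$$
Thus $\mu_i\le2^{a+1}\sqrt{M_a/M_i}$, which proves the lemma. ∎

**Lemma A.4.** *There are absolute constants $C_0,C_1\ge2$ with the following property. Let $D$ be an integer with $Dd\ge C_0(m+1)$ and $\varepsilon:=\sqrt{D/d}\le1/2$. For bounded $g$ and $0\le k\le D$,*
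$$\mathbb EA_k(g\nu)\le C_1^{k+1}\Big(\sum_{i\ge0}\varepsilon^{(k-i)_+/2}A_i(g)+e^{-cDd}\|g\|_\infty^2\Big).$$

*Proof.* **Step 1: an exact formula.** Let $h$ be a homogeneous harmonic polynomial of degree $k$. Its restriction to the sphere of $F$ has components only in degrees $a=k-2l$. By (2), $\Pi_k(g\nu)=\sum_a\Psi_a$, where $\Psi_a$ is the harmonic of degree $k$ defined by
$$\langle h,\Psi_a\rangle_{L^2(\sigma)}=\mathbb E\Big[\int h\varphi_a\,d\sigma_F\,\Big|\,W\Big].$$

Regard $\varphi_a$ as a homogeneous harmonic polynomial of $P_Fv$. Gaussian integration by parts gives
$$[n]_{a+l}\int h\varphi_a\,d\sigma_F=\int h\varphi_a\,d\gamma_F=\int\varphi_a(\partial)h\,d\gamma_F=\big\langle h,\varphi_aq_{P_F}^l/l!\big\rangle_\star.$$
A harmonic polynomial is Fischer-orthogonal to all multiples of $\|v\|^2$. We may therefore replace $P_F$ in the last expression by the traceless matrix $B=P_F-(n/d)I$.

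Take the supremum over $\|h\|_2=1$, and apply the bound for multiplication to $\mathbb E[\varphi_a\otimes q_B^l/l!\mid W]$. This yields
$$\|\Psi_a\|_2^2\le\frac{2^k[d]_k}{[n]_{a+l}^2}\,\mathbb E\big[\langle\varphi_a,\varphi_a'\rangle_\star\,c_l(B,B')\mid W\big].$$
We have $|\langle\varphi_a,\varphi_a'\rangle_\star|\le[n]_a\|\varphi_a\|\|\varphi_a'\|$. Also $[d]_k[n]_a/[n]_{a+l}^2\le2^k$, because $[d]_a\le2^a[n]_a$ and $d+2a+4i+2\le2(n+2a+2i)$ for $i\ge0$. Hence
$$\mathbb E\|\Psi_a\|_2^2\le4^k\,\mathbb E\big[\|\varphi_a\|\,\|\varphi_a'\|\,|c_l(B,B')|\big].\tag{6}$$

**Step 2: the memory constraint.** An $L$-Lipschitz function on $SO(d)$, in the Frobenius metric, deviates from its mean by $y$ with probability at most $2e^{-cdy^2/L^2}$ (Meckes, 2019, Chapter 5).

For fixed $B$ and uniform $F'$, the quantity $\operatorname{tr}(BB')$ has mean zero. It is a $2\sqrt d$-Lipschitz function of the rotation defining $F'$. By Lemma A.1, for $C_0$ large enough,
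$$\Pr\big[|\operatorname{tr}(BB')|>\varepsilon d\big]\le2^{m+1}e^{-c\varepsilon^2d^2}\le e^{-cDd/2}.\tag{7}$$

Since $\|BB'\|_{\rm op}\le1$, expanding the logarithm of the determinant gives, for complex $|\omega|\le1/2$,
$$\big|\det(I-\omega BB')^{-1/2}\big|\le\exp\big(|\omega|\,|\operatorname{tr}(BB')|/2+|\omega|^2d/2\big).$$
For $1\le l\le D$, apply Cauchy's coefficient estimate to (5). Outside the event in (7), the radius $l/(\varepsilon d)$ gives $|c_l|\le(e\varepsilon d/l)^l$. In all cases, the radius $l/d$ gives $|c_l|\le(ed/l)^l$. Both bounds are read as $1$ when $l=0$. Thus (6) implies
$$\mathbb E\|\Psi_a\|_2^2\le4^k(ed/l)^l\big(\varepsilon^l\,\mathbb E\|\varphi_a\|^2+e^{-cDd}\|g\|_\infty^2\big).$$

**Step 3: summation.** By (3) and $k!/a!\le2^k(2l)^{2l}$, we have $(ed/l)^l\sqrt{M_a/M_k}\le C^k$. Lemma A.3 now gives
$$\frac{\mathbb E\|\Psi_a\|_2^2}{\sqrt{M_k}}\le C^{k+1}\Big(\varepsilon^{(k-a)/2}\sum_{i\ge a}A_i(g)+e^{-cDd}\|g\|_\infty^2\Big).$$
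There are at most $k+1$ values of $a$, and $k-a\ge(k-i)_+$ whenever $a\le\min(i,k)$. Summing with the Cauchy–Schwarz inequality completes the proof. ∎

## B. Analysis of the Whole Stream

### B.1. Parameters and the planted experiment

It suffices to treat deterministic learners, since we can condition on their randomness. We may assume that $\Lambda$ exceeds a large absolute constant, because otherwise the theorems hold by taking $\Delta\ge1$. Since $\Lambda\le\ln d$, this also makes $d$ large.

For a small absolute constant $c_0>0$, set
$$N=\lfloor c_0\Lambda\rfloor,\qquad t=\lceil T/N\rceil,\qquad\lambda=(1-t/d)^N,\qquad\eta=e^{-\Lambda/40},$$
$$K_j=3\cdot7^j\sqrt m,\qquad D=\lceil4K_N\rceil,\qquad\varepsilon=\sqrt{D/d}.$$
Taking $c\le c_0/20$ in (1) ensures $t\le d/8$. For small $c_0$,
$$d^{-1/2}\le\varepsilon^2\le13\cdot7^Ne^{-\Lambda/2}\le\eta^{10},\qquad Dd\ge12me^{\Lambda/2},\qquad\lambda\ge\eta.$$
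Thus all lemmas of Appendix A apply. The inequality $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$ also gives
$$\lambda\ge\exp\big(-\alpha-2\alpha^2/N-3N/d\big).\tag{8}$$

Pad the stream to $Nt$ pairs, with the learner ignoring the extra ones. Let $X_j$ contain the vectors $z_i$ of block $j$, and let $F_j$ be the orthogonal complement of their span. Let $W_j$ be the state after this block, and put $\mathcal H_j=(W_1,\dots,W_j)$.

Given $U$ and $\mathcal H_{j-1}$, the state $W_j$ is a function of $X_j$. Let $\nu_j$ be the corresponding density from (2), and put $L=\nu_1\cdots\nu_N$.

Consider the joint law in which $X$ is Gaussian and $v\sim\sigma_F$. Let $Q_v$ be the conditional law of $X$ given $v$. In the *planted experiment* $Q$, we draw $U$ and $v$ independently and uniformly, and then draw the blocks independently from $Q_v$. Expectations without a subscript refer to the real experiment.

By Bayes' rule, $\nu_j(v)$ is the ratio of the conditional probabilities of the observed $W_j$ under $Q_v$ and under the Gaussian law. Hence, for bounded $G$,
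$$\mathbb E_QG(U,\mathcal H_N,v)=\mathbb E\int G(U,\mathcal H_N,v)L(v)\,d\sigma(v).\tag{9}$$

Under $Q$, every old instance is orthogonal to $\Sigma^{-1/2}v$, so $R_v$ fixes it. Replacing $U$ by $UR_v$ preserves both Haar measure and all observed pairs. Therefore
$$(U,\mathcal H_N,v)\overset{\rm law}=(UR_v,\mathcal H_N,v)\quad\text{under }Q.\tag{10}$$

### B.2. The truncated likelihood

Define $f_0=1$ and $f_j=\min\{f_{j-1}\nu_j,\,e^{K_j}\}$. These functions are even, and $0\le f_N\le L$. Put
$$Z_j=\int f_j\,d\sigma,\qquad u_j=d\int f_j(v)\,v_1v\,d\sigma(v).$$

**Lemma B.1.** *We have $\mathbb E\int(L-f_N)\,d\sigma\le e^{-\sqrt d}$. Moreover, each of*
$$Z_N-1,\qquad\langle e_1,u_N\rangle-1,\qquad\big(\|u_N\|-\lambda^{-1/2}\big)_+$$
*has second moment at most $\eta^2$.*

*Proof.* We condition on $U$ throughout.

**Step 1: truncation.** Let $r_j=f_{j-1}\nu_j-f_j\ge0$. Then
$$\|r_j\|_{3/2}^{3/2}\le e^{-K_j/2}\|f_{j-1}\nu_j\|_2^2\le e^{-3K_{j-1}/2}\|\nu_j\|_2^2.$$
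Since $\|\nu_j\|_2\ge1$, Lemma A.2 gives
$$\mathbb E\|r_j\|_{3/2}^2\le e^{-2K_{j-1}}\,\mathbb E\|\nu_j\|_2^4\le e^{-K_0}.\tag{11}$$
Also $\mathbb E[\nu_j\mid\mathcal H_{j-1}]=1$. Consequently,
$$\mathbb E\int(L-f_N)\,d\sigma=\sum_j\mathbb E\|r_j\|_1\le Ne^{-K_0/2}\le e^{-\sqrt d}.$$

**Step 2: higher degrees stay small.** Fix $s\in\{0,1\}$, and put
$$g_j=(\sqrt d\,v_1)^sf_j,\qquad a_{j,k}=d^{s/2}\,\mathbb EA_k(g_j).$$
By parity, $a_{j,k}=0$ for $k<s$. Define
$$\tau_j=\varepsilon^{-1/2}(2C_1)^{-j},\qquad\Phi_j=\sum_{k\ge s}\tau_j^{\min(k,D)-s}a_{j,k}.$$
Then $\Phi_0=1$, and $\tau_N\ge1$ when $c_0$ is small.

We have $g_j=g_{j-1}\nu_j-(\sqrt d\,v_1)^sr_j$. In degrees $k\le D$, apply Lemma A.4 to the first term, conditionally on $\mathcal H_{j-1}$. For $j\ge1$, we have $2\le C_1\tau_j\le\varepsilon^{-1/2}/2$. Summing two geometric series therefore gives, for $i\ge s$,
$$\sum_{k=s}^D\tau_j^{k-s}C_1^{k+1}\varepsilon^{(k-i)_+/2}\le3C_1^2\,\tau_{j-1}^{\min(i,D)-s}.$$
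So the main term of Lemma A.4 contributes at most $3C_1^2\Phi_{j-1}$.

Three other contributions remain. To bound them, note from (3) that $M_k^{-1/2}\le(\sqrt2\,\varepsilon)^k$ for $k\le D$.

- The remainder in Lemma A.4 contributes at most $C_1(D+1)\,d^{3/2}\tau_0^De^{2K_N-cDd}\le1$, because $\tau_0\le d$ and $D\ge4K_N$.
- By (4) and (11), the truncation term contributes at most $d^{3/2}e^{-K_0}\sum_{k\ge0}(2\sqrt{2\varepsilon})^k\le1$.
- Since $\|g_j\|_2\le e^{K_N}$, all degrees above $D$ contribute at most $\sqrt d\,\tau_0^De^{2K_N}M_D^{-1/2}\le\sqrt d\,e^{2K_N}(2\varepsilon)^{D/2}\le1$.

Using $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain $\Phi_j\le6C_1^2\Phi_{j-1}+5$. Hence, for all $j\le N$,
$$a_{j,s}\le C^N,\qquad\sum_{k>s}a_{j,k}\le\Phi_j/\tau_j\le C^N\sqrt\varepsilon.\tag{12}$$

**Step 3: the lowest degree.** Write
$$\Pi_sg_j=\Pi_s\big((\Pi_sg_{j-1})\nu_j\big)+\xi_j.$$
The error $\xi_j$ comes from truncation and from $g_{j-1}-\Pi_sg_{j-1}$. The latter function is bounded by $2\sqrt d\,e^{K_N}$. Lemma A.4 with $k=s$, together with (4), (11) and (12), gives $\mathbb E\|\xi_j\|_2^2\le C^N\sqrt\varepsilon$.

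For $s=0$, this reads $Z_j=Z_{j-1}+\xi_j$, with $Z_0=1$.

For $s=1$, we have $\Pi_1g_j=\sqrt d\,\langle u_j,v\rangle$, whose norm is $\|u_j\|$. Since $\int vv^\top d\sigma_F=P_F/n$, equation (2) gives
$$u_j=\frac dn\,\mathbb E[P_{F_j}u_{j-1}\mid\mathcal H_j]+\tilde\xi_j,\qquad u_0=e_1,\qquad\mathbb E\|\tilde\xi_j\|^2\le C^N\sqrt\varepsilon.\tag{13}$$

For a fixed unit vector $u$, the variable $\|P_Fu\|^2$ has law $\mathrm{Beta}(n/2,t/2)$, with mean $n/d$ and variance at most $1/d$. It follows, using polarization for the second quantity, that
$$\|P_Fu\|-\sqrt{n/d}\qquad\text{and}\qquad\langle e_1,P_Fu\rangle-(n/d)\langle e_1,u\rangle$$
have second moments at most $C/d$.

The subspace $F_j$ is independent of $u_{j-1}$, and $\mathbb E\|u_{j-1}\|^2\le C^N$ by (12). So (13) and Jensen's inequality give
$$\|u_j\|\le\sqrt{d/n}\,\|u_{j-1}\|+\zeta_j,\qquad|\langle e_1,u_j-u_{j-1}\rangle|\le\zeta_j,$$
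for some $\zeta_j\ge0$ with $\mathbb E\zeta_j^2\le C^N\sqrt\varepsilon$.

Iterating these recursions bounds all three second moments by $C^N\sqrt\varepsilon\le C^N\eta^{5/2}$. Here $C$ does not depend on $c_0$, so the bound is at most $\eta^2$ when $c_0$ is small. ∎

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 3.1

Put $\beta=\Sigma^{-1/2}U^\top b$, so that $\mathcal L(b)=\|e_1-\beta\|^2$. If $\|b\|>2$, the loss exceeds $1$, and outputting zero is better. We may therefore assume $\|b\|\le2$, which gives $\|\beta\|\le2\sqrt\kappa$.

The quantity $\langle\beta,v\rangle=\langle b,U\Sigma^{-1/2}v\rangle$ changes sign when $U$ is replaced by $UR_v$. By (10), $\mathbb E_Q[v_1\langle\beta,v\rangle]=0$. Since $\mathbb E_Q[dv_1^2]=1$, equation (9) and Lemma B.1 give
$$1=\mathbb E_Q\big[dv_1\langle e_1-\beta,v\rangle\big]\le\mathbb E\langle e_1-\beta,u_N\rangle+3d\sqrt\kappa\,e^{-\sqrt d}.$$
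The last term is at most $\eta$, because $\kappa\le e^{\sqrt d}$. By the Cauchy–Schwarz inequality and Lemma B.1,
$$1-\eta\le\big(\mathbb E\,\mathcal L(b)\big)^{1/2}\big(\lambda^{-1/2}+\eta\big).$$
Thus $\mathbb E\,\mathcal L(b)\ge(1-4\eta)\lambda$, and (8) completes the proof. ∎

### C.2. Proof of Theorem 3.2

Now let $\beta=U^\top b/\|b\|$, so that $\sin^2\angle(b,Uw)=1-\beta_1^2$. Put $\zeta=\sqrt\eta$. Define $\psi:[-1,1]\to[0,1]$ to equal $1$ when $1-r^2\le\lambda(1-2\zeta)$, to equal $0$ when $1-r^2\ge\lambda(1-\zeta)$, and to be linear in $r^2$ in between. Let $\phi$ be a primitive of $r\psi(r)$. Its derivative is $3/(\lambda\zeta)$-Lipschitz.

Replacing $U$ by $UR_v$ changes $\beta_1$ to $\beta_1-2v_1\langle\beta,v\rangle$. By (10), this leaves $\mathbb E_Q\phi(\beta_1)$ unchanged. Taylor's formula gives
$$\big|\mathbb E_Q[\psi(\beta_1)\beta_1\,dv_1\langle\beta,v\rangle]\big|\le\frac3{\lambda\zeta}\,\mathbb E_Q\big[dv_1^2\langle\beta,v\rangle^2\big].\tag{14}$$

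The spherical cap bound states that $\sigma(|\langle\beta,v\rangle|>\varepsilon)\le2e^{-d\varepsilon^2/2}=2e^{-D/2}$. Using (9), Lemma B.1 and $f_N\le e^{K_N}$, we obtain
$$\mathbb E_Q\big[dv_1^2\langle\beta,v\rangle^2\big]\le\varepsilon^2+d\big(2e^{K_N-D/2}+e^{-\sqrt d}\big)\le2\varepsilon^2.$$
So the right side of (14) is at most $\eta$. Writing $\psi=\psi(\beta_1)$ and replacing $L$ by $f_N$ in (9), we get $|\mathbb E[\psi\beta_1\langle\beta,u_N\rangle]|\le2\eta$.

On the event $\psi>0$, we have $\|e_1-\beta_1\beta\|^2\le\lambda(1-\zeta)$. Lemma B.1 therefore gives
$$\mathbb E\psi-3\eta\le\mathbb E\big[\psi\langle e_1-\beta_1\beta,u_N\rangle\big]\le\sqrt{\lambda(1-\zeta)}\,\big(\lambda^{-1/2}\mathbb E\psi+\eta\big)\le(1-\zeta/2)\,\mathbb E\psi+\eta.$$
Hence
$$\Pr\big[1-\beta_1^2\le\lambda(1-2\sqrt\eta)\big]\le\mathbb E\psi\le8\sqrt\eta.$$
The theorem follows from (8). ∎

### C.3. Proof of Theorem 3.3

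Let $\operatorname{adv}(h,U)=1-2\operatorname{dis}(h)\in[-1,1]$ be the advantage of $h$ when the true transformation is $U$. Lemma B.1 gives $\mathbb E|\int L\,d\sigma-1|\le2\eta$. By (9) and (10),
$$\mathbb E\operatorname{adv}(h,U)\le\mathbb E_Q\operatorname{adv}(h,UR_v)+2\eta.\tag{15}$$

Put $\theta_v=R_ve_1$. Let $p$ be the density of $\mathcal N(0,1/d)$ with respect to $\mathcal N(0,1)$, and define
$$S_\theta(x)=\operatorname{sign}(\langle\theta,x\rangle)\,p(\langle\theta,x\rangle).$$
The vector $R_vx^{[1]}$ has density $p(\langle\theta_v,\cdot\rangle)$ with respect to $\gamma$. Its inner product with $\theta_v$ is the first coordinate of $x^{[1]}$. Hence
$$\operatorname{adv}(h,UR_v)=\langle h\circ U,S_{\theta_v}\rangle_{L^2(\gamma)}.$$

The orthonormal Hermite polynomials satisfy $H_k'=\sqrt kH_{k-1}$ and Cramér's inequality $|H_k(y)|\le Ce^{y^2/4}$. For $y\sim\mathcal N(0,1/d)$, it follows that
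$$|\mathbb E[\operatorname{sign}(y)H_k(y)]|\le\mathbb E|H_k(y)-H_k(0)|\le C\sqrt{k/d}.$$
Expanding in these polynomials gives
$$|\langle S_\theta,S_{\theta'}\rangle|\le\frac Cd\sum_{k\ge1}k\,|\langle\theta,\theta'\rangle|^k\le\frac C{d\sin^4\angle(\theta,\theta')}.\tag{16}$$

Write $v=(v_1,\bar v)$ and $\rho=\sqrt d\,|v_1|/\|\bar v\|$. Let $G=\{v:d^{-1/20}\le\rho\le d^{1/20}\}$. The density and mean of $\rho$ are bounded by absolute constants, so $\sigma(G^c)\le Cd^{-1/20}$.

The component of $\theta_v$ orthogonal to $e_1$ is parallel to $\bar v$ and has length $2\rho/(1+\rho^2)$. Thus, for $v,v'\in G$,
$$\sin\angle(\theta_v,\theta_{v'})\ge d^{-1/20}\sin\angle(\bar v,\bar v').$$

Under $\sigma\otimes\sigma$, the angle on the right has density proportional to $\sin^{d-3}$. The integral of $\sin^{-4}$ over the event $\sin^2\le1/2$ is therefore at most $e^{-d/4}$. From (16) and $2K_N\le d/4$,
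$$\Big\|\int_Gf_N(v)S_{\theta_v}\,d\sigma(v)\Big\|_{L^2(\gamma)}^2\le Cd^{-4/5}\big(4Z_N^2+e^{2K_N-d/4}\big)\le Cd^{-4/5}(Z_N+1)^2.$$

Finally, $\|h\circ U\|_{L^2(\gamma)}=1$ and $\mathbb EZ_N\le1$. Equation (9) and Lemma B.1 give
$$\mathbb E_Q\operatorname{adv}(h,UR_v)\le Cd^{-2/5}+\sigma(G^c)+e^{-\sqrt d}\le Cd^{-1/20}\le C\eta.$$
Substituting this in (15) completes the proof. ∎

## D. Proofs of the Upper Bounds

### D.1. Proof of Proposition 4.1

In exact arithmetic, Algorithm 1 preserves the identity $r=e_1-\Sigma^{-1/2}U^\top b$. Each update projects $r$ onto an independent uniform hyperplane. Therefore
$$\mathbb E\,\mathcal L(b)=\mathbb E\|r\|^2=(1-1/d)^T.$$

Now round both vectors after each update, with Euclidean error at most $\delta=(dT\kappa)^{-10}$. Projections are contractions, so $r$ differs from its exact value by at most $T\delta$. The identity above is violated by at most $T\delta(1+\sqrt\kappa)$. These errors sum to at most $d^{-9}$. Both vectors have norm at most $4$, so $O(d\ln(dT\kappa))$ bits suffice.

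In the setting of Theorem 3.3, put $\beta=\Sigma^{-1/2}U^\top b$. The disagreement is
$$\frac{\angle(\Sigma\beta,\Sigma e_1)}\pi\le\frac{\|\Sigma(\beta-e_1)\|}{\|\Sigma e_1\|}\le d\sqrt{\mathcal L(b)},$$
and the final bound is trivial if $b=0$. For $T\ge3d\ln d$, its expectation is at most $2/\sqrt d$. ∎

### D.2. Proof of Proposition 4.2

(i) The cross-moment matrix is
$$\sum_ix_i^{[2]}x_i^{[1]\top}=U\sum_ix_i^{[1]}x_i^{[1]\top}.$$
The last sum is almost surely positive definite, so the orthogonal polar factor is $U$.

The smallest singular value of a standard Gaussian $d\times d$ matrix exceeds $1/d$ with probability $1-o(1)$ (Edelman, 1988). On that event, the smallest singular value of the cross-moment matrix is at least $1/(d^2\kappa)$. Its polar factor is then locally Lipschitz with constant $O(d^2\kappa)$. All partial sums are polynomially bounded with probability $1-o(1)$. Hence $O(\ln(d\kappa))$ bits per entry suffice.

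(ii) Fix a small constant $\delta<\min\{\alpha,1/16\}$, and let $k=\lfloor\delta d\rfloor$. Let $Y$ have the first $k$ new instances as rows. Store its entrywise rounding $\hat Y$ to the nearest multiple of $\delta^3$. Also store the old predictions, which form the vector $YUw$, to precision $1/d$ per entry.

The rounding errors in $Y$ are independent, centered and bounded by $\delta^3$. Standard bounds for matrices with independent subgaussian entries (Vershynin, 2018) show that, with probability $1-o(1)$:

- $\|\hat Y-Y\|_{\rm op}\le C\delta^3\sqrt d$;
- all singular values of $Y$ lie in $[\sqrt d/2,\,2\sqrt d]$;
- $\|\hat Y\|_F\le2\sqrt{kd}$.

On this event, counting grid points in a ball shows that $Ckd\ln(1/\delta)+O(d\ln d)$ bits suffice. This is less than $\mu d^2$ for small $\delta$.

Apply the pseudoinverse $\hat Y^+$ to the stored predictions, and call the result $b$. It lies within $C\delta^3+o(1)$ of $Y^+YUw$, whose squared distance from $Uw$ is $1-\delta+o(1)$ in probability. If storage overflows or $\|b\|>2$, set $b=0$. Then $\mathbb E\,\mathcal L(b)\le1-\delta+C\delta^3+o(1)$.

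On each remaining pair, use the Kaczmarz update
$$b\leftarrow b+\frac{\langle w,x^{[1]}\rangle-\langle b,x^{[2]}\rangle}{\|x^{[2]}\|^2}\,x^{[2]},$$
with rounding as in Appendix D.1. Each exact update multiplies the expected loss by $1-1/d$. Hence
$$\limsup_{d\to\infty}\mathbb E\,\mathcal L(b)\le(1-\delta+C\delta^3)\,e^{\delta-\alpha}=\big(1-\delta^2/2+O(\delta^3)\big)e^{-\alpha},$$
which is less than $e^{-\alpha}$ for small $\delta$. ∎
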